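# A Geometry-Free Berry–Esseen Bound for Graph-Based Kernel Measures of Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel measure of association of Deb, Ghosal and Sen compares responses along the edges of a geometric graph built on the covariates. Its central limit theorem under independence requires all degrees to be comparable and at most polylogarithmic in the sample size $n$. We remove both requirements. After a degree correction and a new studentization, the statistic is within $C(\sqrt{k/n}+e^{-cn/\Delta})$ of the standard normal law in Kolmogorov distance. Here $k$ is the smallest out-degree, $\Delta$ is the largest in-degree, and the only condition on the graph is that its average degree is $O(k)$. Both terms are sharp. For regular continuous responses the second term disappears as soon as $\Delta\le cn$. Consequently, $k$-nearest neighbor graphs with $k=o(n)$ attain the optimal rate $\sqrt{k/n}$ for every nonatomic covariate law on every separable metric space. The limit theorem itself needs only a second moment. We also give a necessary and sufficient condition for normality of the uncorrected statistic, and show that it can fail in Hilbert space.

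## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge4$, be i.i.d. with law $\mu$ on $\mathcal X\times\mathcal Y$. Let $K$ be a measurable, symmetric, nonnegative definite kernel on $\mathcal Y$ with separable reproducing kernel Hilbert space. Write
$$K_{ij}=K(Y_i,Y_j),\qquad K_{i\cdot}=\sum_{j\ne i}K_{ij},\qquad K_{\cdot\cdot}=\sum_iK_{i\cdot}.$$
From the $X_i$'s, and possibly independent randomization, build a simple directed graph on $\{1,\dots,n\}$ with out-degrees $d_i\ge1$. An undirected edge counts in both directions. The main examples are the $k$-nearest neighbor graph ($k$-NNG) and the minimum spanning tree (MST). With $w_{ij}=\mathbf 1\{i\to j\}/d_i$, the kernel measure of association (KMAc) of Deb, Ghosal and Sen [9] is
$$\hat\eta_n=\frac{N_n}{\sqrt n\,\mathcal D_n},\qquad N_n=\frac1{\sqrt n}\sum_{i\ne j}\Big(w_{ij}-\frac1{n-1}\Big)K_{ij},\qquad \mathcal D_n=\frac1n\sum_iK_{ii}-\frac{K_{\cdot\cdot}}{n(n-1)} .$$
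It estimates
$$\eta_K=\frac{\mathbb E\|m(X)\|^2-\|\mathbb Em(X)\|^2}{\mathbb EK(Y,Y)-\|\mathbb Em(X)\|^2},\qquad m(x)=\mathbb E[K(\cdot,Y)\mid X=x].$$
For a characteristic kernel, $\eta_K=0$ characterizes independence, and $\eta_K=1$ characterizes $Y$ being a function of $X$.

Testing rests on Theorem 4.1 of [9], by which $N_n/\tilde S_n\Rightarrow N(0,1)$ under independence for an explicit $\tilde S_n$. That theorem assumes a fourth moment, a lower bound on the variance, a stability condition (A2), comparability of all degrees (A3), and degrees at most a power of $\log n$. In infinite dimensions, however, a single point can be the nearest neighbor of polynomially many others [11]. Such *hubs* can destroy the conclusion, as the following variant of a construction in [11] shows.

**Proposition 1.1.** *Let $X=Uv_J\in\ell^2$, where $(v_j)$ is orthonormal, $U$ is uniform on $[0,1]$, and $J$ is independent of $U$ with $\mathbb P(J=j)\propto j^{-3/2}$. Let $Y$ be uniform on $[0,1]$ and independent of $X$, and let $K(y,y')=\min(y,y')$. For the directed $1$-NNG, $\mathbb P(N_n>0)\to1/\sqrt3$. Thus no positive normalization makes $N_n$ asymptotically standard normal.*

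We are led to ask:

*Can KMAc be adjusted so that its null law is standard normal, at the best possible rate, whatever the geometry of the covariates?*

We construct a statistic $Z_n$ with the following features.

1. It satisfies a Berry–Esseen bound in which hubs enter only through an exponentially small term (Theorem 3.1). No stability condition, degree comparability or variance assumption on the graph is needed.
2. For regular continuous responses it attains the rate $\sqrt{k/n}$ on every separable metric space (Corollary 3.1). The bounds are sharp (Proposition 3.1).
3. It is asymptotically normal under a second moment, also for rank-based kernels. For continuous responses, one point may be a neighbor of 99% of the sample (Theorem 4.1).
4. The corrected coefficient still estimates $\eta_K$, and the test is consistent (Proposition 5.1).

For $N_n/\tilde S_n$ itself, Theorem 4.2 replaces the degree restrictions of [9] by an exact criterion.

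### 1.1. Related works

Null limit theorems for coefficients of Azadkia–Chatterjee type [2] are known for the Euclidean $1$-NNG [18], and for $o(n^{1/4})$ neighbors on the line [14]. In metric spaces, Hörmann and Strenger [11] treat the $1$-NNG with maximal degree $o_{\mathbb P}(n^{1/4})$, which is the closest earlier result. The recent theorem in [6] assumes bounded in-degrees at distinct covariate values. For two-sample edge counts, the conditions of Zhu and Chen [22] force maximal degree $o(n^{3/4})$ when there are $O(n)$ edges; see [1] for moment criteria in that setting. Quadratic forms with unbounded column sums appear in [15], and the normal scale mixtures created by hubs are described in [3].

Several ingredients are borrowed. Double centering comes from [19], and the weighted edge-count test [4] makes an analogous correction for binary labels. Studentizing a conditionally centered sum goes back to Comets and Janžura [7]. Deb [8] extends this to dense interactions with bounded row and column sums, and Zhang [21] gives rates under local dependence. Our use of monotonicity in Stein's method follows [12, 17]; see also [10]. The small-ball estimates follow [13, 16].

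The new point is that, after studentization, the Stein error involves the square of the weight matrix and not its Gram matrix. The square of a stochastic matrix is stochastic, however large the hubs are.

### 1.2. Organization

Section 2 defines the statistic. Section 3 contains the main theorem, Section 4 the limit theorems under second moments, and Section 5 consistency. Proofs are in Appendix A, technical lemmas in Appendix B, and quoted results in Appendix C.

## 2. A degree-corrected version of KMAc

Let $W=(w_{ij})$, $c_j=\sum_iw_{ij}$ and $e_j=c_j-1$. Put $k=\min_id_i$, and let $\Delta\ge k$ be the largest in-degree. Define $A=(a_{ij})$ by $a_{ii}=0$ and
$$a_{ij}=w_{ij}-b_{ij},\qquad b_{ij}=\frac1{n-1}+\frac{(n-1)e_j+e_i}{n(n-2)}\qquad(i\ne j).$$
Since $\sum_je_j=0$, every row and column of $A$ sums to zero. Set $\Lambda=\|A\|_F^2$ and
$$T_n=\sum_{i\ne j}a_{ij}K_{ij}=\sqrt nN_n-\frac1{n-2}\sum_je_jK_{j\cdot},\qquad \hat\eta_n^{\,\mathrm c}=\frac{T_n}{n\mathcal D_n}.$$
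If all $c_j$ equal $1$, then $\hat\eta_n^{\,\mathrm c}=\hat\eta_n$. For the studentization, let
$$\tilde K_{ij}=K_{ij}-\frac{K_{i\cdot}+K_{j\cdot}}{n-2}+\frac{K_{\cdot\cdot}}{(n-1)(n-2)}\quad(i\neq j),\qquad \hat\xi_i=\sum_{j\ne i}a_{ij}\tilde K_{ij},$$
$$V_n^2=\sum_i\hat\xi_i^2+\frac{(\operatorname{tr}A^2)_+}{n(n-1)}\sum_{i\ne j}\tilde K_{ij}^2,\qquad Z_n=\frac{T_n}{V_n},$$
with $Z_n=0$ if $V_n=0$. Given the graph, $Z_n$ costs $O(n^2)$ operations.

The map $K\mapsto\tilde K$ is the orthogonal projection of symmetric off-diagonal arrays onto those with zero row sums. It annihilates arrays of the form $x_i+x_j$. In particular, $T_n=\sum_i\hat\xi_i$.

In place of (A3) we use a condition on the average degree:

**(D)** $\quad n^{-1}\sum_id_i\le\gamma k$.

Counting edges shows that (D) holds in every space: with $\gamma=1$ for directed nearest neighbor graphs, and with $\gamma=2$ for undirected ones and for spanning trees.

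When $\mathbb EK_{12}^2<\infty$, write the Hoeffding decomposition as
$$K(y,y')=\mathbb EK_{12}+g(y)+g(y')+h(y,y'),$$
where $\mathbb Eg(Y)=0$ and $\mathbb Eh(y,Y)=0$. Put
$$h_{ij}=h(Y_i,Y_j),\qquad \sigma^2=\mathbb Eh_{12}^2,\qquad \kappa_\nu=\mathbb E|h_{12}/\sigma|^\nu,\qquad \phi_j=h(Y_j,\cdot)\in L^2(\mu_Y).$$
Throughout Sections 3 and 4 we assume $\sigma>0$.

**Remark 2.1 (Nondegeneracy).** Suppose $K$ is characteristic and $\mathbb EK_{11}<\infty$. Then $h$ is the inner product of the centered feature vectors. If $\phi_1=\phi_2$, the difference of the two feature vectors is orthogonal to the support of the centered feature law, and hence to itself. So $\mathbb P(\phi_1=\phi_2)=\mathbb P(Y_1=Y_2)$. In particular, $\sigma>0$ for every nondegenerate $Y$.

## 3. A Berry–Esseen bound when $\mu=\mu_X\otimes\mu_Y$

Under independence we condition on the graph, so it is treated as fixed. Write $d_{\rm Kol}(Z)=\sup_z|\mathbb P(Z\le z)-\Phi(z)|$.

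**Theorem 3.1.** *Let $Y_1,\dots,Y_n$ be i.i.d., and let the graph satisfy (D).*

*(a) If $\kappa_4<\infty$, there are $C,c>0$ depending only on $(\gamma,\kappa_4)$ such that*
$$d_{\rm Kol}(Z_n)\le C\Big(\sqrt{k/n}+e^{-cn/\Delta}\Big).$$

*(b) Suppose that $\kappa_5<\infty$ and $M:=\mathbb E\big(\sigma/\|\phi_1-\phi_2\|\big)^\beta<\infty$ for some $\beta\in(0,1]$. There are $c=c(\gamma,\beta)>0$ and $C=C(\gamma,\beta,M,\kappa_5)$ such that*
$$d_{\rm Kol}(Z_n)\le C\sqrt{k/n}\qquad\text{whenever }\Delta\le cn.$$

Part (a) uses the same fourth moment as [9] and allows discrete responses. It gives a uniform CLT for $\Delta=o(n)$, and the rate $\sqrt{k/n}$ for $\Delta\le cn/\log n$.

**Remark 3.1 (On the condition in (b)).** The quantity $\|\phi_1-\phi_2\|^2$ is the variance of $K(Y_1,\cdot)-K(Y_2,\cdot)$ under $\mu_Y$. For the kernel and response of Proposition 1.1 it is at least $|Y_1-Y_2|^3/12$, so $\beta=1/2$ works. The same $\beta$ works for the Gaussian kernel when $Y$ has a bounded, compactly supported density on $\mathbb R^d$. Indeed, by analyticity the smooth map $y\mapsto h(y,\cdot)$ is injective with injective derivative, so it is bi-Lipschitz on the support.

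### 3.1. Arbitrary separable metric spaces

The restriction on $\Delta$ holds automatically for the standard graphs.

**Corollary 3.1.** *Let $(\mathcal X,\rho)$ be a separable metric space, and let $\mu_X$ be nonatomic. Use the MST, or the directed or undirected $k_n$-NNG with $k_n=o(n)$, breaking ties without reference to the $Y_i$'s. For the MST put $k_n=1$. Then $\Delta=o_{\mathbb P}(n)$, and for every $t>0$,*
$$\frac1n\sum_{i,j}w_{ij}\mathbf 1\{\rho(X_i,X_j)>t\}\xrightarrow{\ \mathbb P\ }0.\tag{1}$$
*If $X$ and $Y$ are independent and the moment conditions of Theorem 3.1(b) hold, the unconditional law of $Z_n$ satisfies*
$$d_{\rm Kol}(Z_n)\le C\sqrt{k_n/n}\qquad\text{for all large }n,$$
*where $C$ does not depend on $\mathcal X$ or $\mu_X$.*

How large $n$ must be may depend on $\mu_X$ and $(k_n)$. Atoms can be removed by appending an independent uniform coordinate to $X$, which leaves $\eta_K$ unchanged.

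### 3.2. Can the bound be improved?

We use two families of nearest neighbor graphs. The *clique graph* consists of $m$ disjoint cliques of size $k+1$. The *hub graph* is a directed $1$-NNG with an even number $m$ of hubs. The hubs point to each other in pairs, and $\Delta-1$ leaves point to each hub, so that $n=m\Delta$.

**Proposition 3.1.** *Let $K(y,y')=yy'$.*

*(a) For standard normal $Y$ and the clique graph with $k\ge2$ and $m\ge m_0$, we have $\mathbb P(T_n\le0)\ge\frac12+c\sqrt{k/n}$. The constants $m_0$ and $c>0$ are absolute.*

*(b) For $Y$ uniform on $\{-1,1\}$ and the hub graph with $m=n/\Delta$ fixed, $\liminf_nd_{\rm Kol}(Z_n)\ge2^{-m-1}$.*

*(c) For standard normal $Y$ and the hub graph with $m$ fixed, $T_n/\sqrt\Delta$ converges in law to $G\sqrt{\chi^2_{m-1}}$, where $G\sim N(0,1)$ is independent of the chi-squared variable.*

By (a), no normalization improves the order $\sqrt{k/n}$. By (b), the exponential term is needed for discrete responses. In (c), no deterministic normalization gives a normal limit, although Theorem 3.1(b) gives the rate $n^{-1/2}$ for $Z_n$ when $m$ is large.

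## 4. CLTs under a second moment

In this section $\mu_Y$ is fixed, $\mathbb EK_{12}^2<\infty$, and the graphs are deterministic. For random graphs independent of the $Y_i$'s, Theorem 4.1 applies whenever its graph conditions hold in probability, by passing to subsequences.

**Theorem 4.1.** *We have $Z_n\Rightarrow N(0,1)$ under either of the following conditions:*

*(i) (D) holds with a fixed $\gamma$, and $\Delta=o(n)$;*

*(ii) $\mathbb P(\phi_1=\phi_2)=0$ and $\Lambda\sqrt{k/n}\to\infty$.*

*The conclusion persists if $(K_{ij})$ is replaced by a symmetric array $(\hat K_{ij})$ that is a permutation-equivariant function of $Y_1,\dots,Y_n$ and satisfies $\mathbb E(\hat K_{12}-K_{12})^2\to0$.*

**Remark 4.1 (Scope).** Condition (i) covers all graphs in Corollary 3.1. For a directed $k$-NNG, Lemma B.1 gives $\Lambda\ge(n-\Delta)/k-4/3$. So for responses without ties, (ii) holds whenever $n-\Delta\gg\sqrt{nk}$. The last assertion covers the Azadkia–Chatterjee kernel $\min\{F_n(Y_i),F_n(Y_j)\}$, where $F_n$ is the empirical distribution function.

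We now return to the uncorrected statistic. Let $\tilde a,\tilde b,\tilde c$ be the averages of $K_{ij}^2$, $K_{ij}K_{il}$ and $K_{ij}K_{lp}$ over distinct indices. In matrix notation, the normalization of [9] is
$$n\tilde S_n^2=\Big(\sum_id_i^{-1}+\operatorname{tr}W^2-\frac{2n}{n-1}\Big)(\tilde a-2\tilde b+\tilde c)+|e|^2(\tilde b-\tilde c).$$

**Theorem 4.2.** *Under condition (i), $N_n/\tilde S_n\Rightarrow N(0,1)$ if and only if $g(Y)$ is Gaussian (possibly zero) or*
$$\max_je_j^2=o\big(|e|^2+n/k\big).$$

Under (A3) the $e_j$ are bounded. So, for a fixed response law, the CLT of [9] holds for all $k=o(n)$, without (A2), the variance assumption or the fourth moment. For the $1$-NNG, $\Delta=o(\sqrt n)$ suffices.

## 5. Consistency of the corrected measure

Here $X$ and $Y$ may be dependent, and $\mathcal X$ is a separable metric space. We assume that the denominator of $\eta_K$ is positive.

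**Proposition 5.1.** *Assume (1) and one of the following:*

*(i) $\max_jc_j=O_{\mathbb P}(1)$ and $\mathbb EK(Y,Y)<\infty$;*

*(ii) $\max_jc_j=o_{\mathbb P}(n)$, $K$ is bounded, and $m(\cdot)$ is continuous $\mu_X$-almost everywhere.*

*Then $\hat\eta_n$ and $\hat\eta_n^{\,\mathrm c}$ converge to $\eta_K$ in probability. If $\eta_K>0$, then $Z_n\to\infty$ in probability.*

Condition (1) is assumption (A1) of [9]. Case (i) therefore strengthens the weak consistency in [9, Theorem 3.1]: it drops (A2) and lowers the moment order from $2+\epsilon$ to $1$. The graph conditions in case (ii) hold throughout Corollary 3.1.

## References

1. S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar and E. S. Roy. Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.
2. M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. *Ann. Statist.* 49 (2021).
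3. B. B. Bhattacharya, S. Das, S. Mukherjee and S. Mukherjee. Fluctuations of quadratic chaos. arXiv:2203.02850.
4. H. Chen, X. Chen and Y. Su. A weighted edge-count two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* 113 (2018).
5. L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.
6. Y. Chen, S. He and X. Chen. Directional dependence in metric spaces: measuring strength and quantifying uncertainty. arXiv:2612.11143.
7. F. Comets and M. Janžura. A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35 (1998).
8. N. Deb. Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.
9. N. Deb, P. Ghosal and B. Sen. Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.
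10. C. Döbler. The Berry–Esseen bound in de Jong's CLT. arXiv:2307.03189.
11. S. Hörmann and D. Strenger. Azadkia–Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732.
12. R. Lachièze-Rey and G. Peccati. New Kolmogorov bounds for functionals of binomial point processes. arXiv:1505.04640.
13. R. Latała, P. Mankiewicz, K. Oleszkiewicz and N. Tomczak-Jaegermann. Banach–Mazur distances and projections on random subgaussian polytopes. *Discrete Comput. Geom.* 38 (2007).
14. Z. Lin and F. Han. On boosting the power of Chatterjee's rank correlation. *Biometrika* 110 (2023).
15. M. H. Pesaran and C. F. Yang. Estimation and inference in spatial models with dominant units. *J. Econometrics* 221 (2021).
16. M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* (2015).
17. Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47 (2019).
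18. H. Shi, M. Drton and F. Han. On Azadkia–Chatterjee's conditional dependence coefficient. *Bernoulli* 30 (2024).
19. G. J. Székely and M. L. Rizzo. Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42 (2014).
20. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81 (1995).
21. Z.-S. Zhang. Berry–Esseen bounds for self-normalized sums of local dependent random variables. arXiv:2104.03683.
22. Y. Zhu and H. Chen. Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446.

## Appendix A. Proofs of main results

We drop the subscript $n$ from $T,V,Z$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_p$ for $L^p(\mathbb P)$ norms, and $a_i$ for the $i$th row of $A$.

The statistics $T$ and $V$ depend on $K$ only through $h$, and $Z$ is unchanged by rescaling $A$ or $K$. In *normalized units* we replace $A$ by $A/\sqrt\Lambda$ and $K$ by $K/\sigma$. The symbol $\Lambda$ keeps its original value. In these units, put
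$$\delta=\frac{\sqrt{n/k}}{\Lambda},\qquad \alpha=\max_i|a_i|,\qquad \tau=(\operatorname{tr}A^2)_+\le1,\qquad r=\|A\|_{\rm op}^{-2}\ge1,$$
$$\xi_i=\sum_ja_{ij}h_{ij},\qquad q_{jl}=\langle\phi_j,\phi_l\rangle,\qquad Q=\sum_i\Big\|\sum_ja_{ij}\phi_j\Big\|^2 .$$
Lemma B.1 and the bound $\Lambda\le n$ give
$$n^{-1/2}\le\alpha,\qquad \alpha+\|A^2\|_F+(\operatorname{tr}A^2)_-\le C\delta,\qquad r\ge ck\Lambda/\Delta.\tag{2}$$

Let $(Y_i')$ be an independent copy of $(Y_i)$, and let $\mathbb E_i$ integrate out $(Y_i,Y_i')$. For a statistic $U$, let $U^i$ be its value with $Y_i'$ in place of $Y_i$, and put $\partial_iU=U-U^i$. Define
$$D_i=\partial_i\xi_i,\qquad \Gamma(U)=\tfrac12\sum_iD_i\,\partial_iU,\qquad \Gamma^*(U)=\tfrac12\sum_i|D_i|\,\partial_iU.$$
We have $T=\sum_i\xi_i$ and $\mathbb E_i\xi_i=0$. Exchanging $Y_i$ and $Y_i'$ therefore gives
$$\mathbb E[TU]=\mathbb E\,\Gamma(U)\qquad\text{for bounded }U.\tag{3}$$
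Finally, $V=|R|$ for the vector
$$R=\Big((\hat\xi_i)_i,\ \big(\sqrt{\tau/(n(n-1))}\,\tilde K_{ij}\big)_{i\ne j}\Big).$$

### A.1. Proof of Theorem 3.1

The main step holds for every graph with $\Lambda>0$ and every symmetric degenerate kernel $h$. We work in normalized units.

**Proposition A.1.** *Let $(\nu,\nu')$ be $(4,\infty)$ or $(5,5)$, and suppose $\kappa_\nu<\infty$. For $\epsilon\in(0,1]$, put $\ell=\max\{1,1/(V\vee\epsilon)\}$. Then*
$$d_{\rm Kol}(Z)\le C\delta\,\|\ell^4\|_{\nu'}+2\,\mathbb P(V<\epsilon),$$
*where $C$ depends only on $\kappa_\nu$.*

*Proof.* Define
$$\lambda(x)=\frac1{|x|}\ \text{ if }|x|\ge\epsilon,\qquad \lambda(x)=\frac{3\epsilon^2-|x|^2}{2\epsilon^3}\ \text{ if }|x|<\epsilon.$$
Then $0\le|x|\lambda(x)\le1$ and $\nabla\lambda(x)=-x/(|x|\vee\epsilon)^3$. Write $\lambda=\lambda(R)$ and $F=T\lambda$. Since $F=Z$ on $\{V\ge\epsilon\}$, it suffices to bound $d_{\rm Kol}(F)$.

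*Step 1: Stein's identity.* Fix $z$, and let $f$ be as in Proposition C.1. The function $\psi(x)=xf(x)+\mathbf 1\{x>z\}$ is nondecreasing with $|\psi|\le2$, and $|f'(x)-f'(y)|\le|\psi(x)-\psi(y)|$. Hence the remainder $\varrho_i=\partial_if(F)-f'(F)\partial_iF$ satisfies
$$|\varrho_i|\le\partial_iF\;\partial_i\psi(F).$$
Apply (3) to $\lambda f(F)$, using $\partial_i(\lambda f(F))=\lambda\,\partial_if(F)+f(F^i)\,\partial_i\lambda$. The product $D_i\partial_i\lambda$ is invariant under the exchange of $Y_i$ and $Y_i'$, so
$$\mathbb E[Ff(F)]=\mathbb E[f'(F)\lambda\Gamma(F)]+\mathbb E[f(F)\Gamma(\lambda)]+\tfrac12\sum_i\mathbb E[\lambda D_i\varrho_i].$$
The same exchange gives
$$\mathbb E\big[\lambda|D_i|\,\partial_iF\,\partial_i\psi(F)\big]=\mathbb E\big[(2\lambda-\partial_i\lambda)|D_i|\,\partial_iF\,\psi(F)\big].$$
Inserting these in the Stein equation, we obtain
$$d_{\rm Kol}(F)\le\mathbb E|1-\lambda\Gamma(F)|+\mathbb E|\Gamma(\lambda)|+4\,\mathbb E|\lambda\Gamma^*(F)|+\sum_i\mathbb E|D_i\,\partial_i\lambda\,\partial_iF|.\tag{4}$$

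*Step 2: linearization.* Let $\ell_i=\ell\vee\ell^i$ and $\Omega_i=|\partial_iT|+|\partial_iR|$. We claim that
$$|\partial_i\lambda|\le C\ell_i^2\Omega_i,\qquad |\partial_i\lambda-\langle\nabla\lambda(R),\partial_iR\rangle|\le C\ell_i^3\Omega_i^2.$$
If $|\partial_iR|\le1/(2\ell_i)$, then $|x|\vee\epsilon\ge1/(2\ell_i)$ on the segment from $R$ to $R^i$, and Taylor's formula applies. Otherwise, bound each term separately using $\lambda,\lambda^i\le\frac32\ell_i$ and $|\nabla\lambda(R)|\le\ell_i^2$.

Since $\partial_iF=\lambda^i\partial_iT+T\partial_i\lambda$, it follows that $|\partial_iF|\le C(1+|T|)\ell_i^2\Omega_i$ and
$$\partial_iF=\lambda\,\partial_iT+T\langle\nabla\lambda(R),\partial_iR\rangle+O\big((1+|T|)\ell_i^3\Omega_i^2\big).$$
Also,
$$|1-\lambda^2\Gamma(T)|\le\mathbf 1\{V<\epsilon\}+\lambda^2|V^2-\Gamma(T)|.$$
Thus (4) yields
$$d_{\rm Kol}(F)\le\mathbb P(V<\epsilon)+C\,\mathbb E\big[\ell^3(1+|T|)\,\Xi\big]+C\sum_i\mathbb E\big[\ell_i^4(1+|T|)\,|D_i|\,\Omega_i^2\big],$$
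where $\Xi=|V^2-\Gamma(T)|+|\Gamma(R)|+|\Gamma^*(T)|+|\Gamma^*(R)|$.

*Step 3: moments.* Lemmas B.2 and B.3, together with (2), give
$$\|\Xi\|_2\le C\delta,\qquad \|T\|_\nu\le C,\qquad \|D_i\|_\nu\le C\delta,\qquad \sum_i\|\Omega_i\|_\nu^2\le C.$$
Apply Hölder's inequality with exponents $(4,4,2)$ to the first expectation and $(\nu',\nu,\nu,\nu/2)$ to the others. As $\|\ell^3\|_4\le\|\ell^4\|_{\nu'}$ and $\|\ell_i^4\|_{\nu'}\le2\|\ell^4\|_{\nu'}$, the result follows. $\square$

We now prove the theorem. We may assume $\Delta\le n/(6\gamma)$. Otherwise (a) is trivial for large $C$, and (b) is vacuous for small $c$. By Lemma B.1 and (2),
$$\Lambda\ge\frac n{2\gamma k},\qquad \delta\le2\gamma\sqrt{k/n},\qquad r\ge\frac{cn}{\gamma\Delta}.\tag{5}$$
We may also assume $\delta\le1$. Lemma B.3 and Chebyshev's inequality give
$$\mathbb P(V<t)\le\mathbb P(Q\le2t^2)+C\delta^2t^{-4}.\tag{6}$$

For (a), take $\nu=4$ and $\epsilon=\epsilon_0/2$, with $\epsilon_0$ from Lemma B.4(a). Then $\ell\le C$ and $\mathbb P(V<\epsilon)\le Ce^{-cr}+C\delta^2$. Proposition A.1 and (5) finish the proof.

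For (b), choose $c$ so small that $\Delta\le cn$ implies $\lfloor r\rfloor\ge84/\beta$. In Lemma B.4(b) we have $\omega(t)\le Mt^\beta$, so $\mathbb P(Q\le2t^2)\le Ct^{21}$. Take $\epsilon=\delta^{1/21}$. By (6), $\mathbb P(V<t)\le Ct^{21}$ for all $t\in[\epsilon,1]$. Hence $\mathbb E\ell^{20}\le C$ and $\mathbb P(V<\epsilon)\le C\delta$. Apply Proposition A.1 with $\nu=5$. $\square$

### A.2. Proof of Corollary 3.1

Fix $\epsilon,t>0$. Partition $\mathcal X$ into countably many Borel cells of diameter at most $t$, and select $m$ cells of total mass at least $1-\epsilon$. Let $n'$ be the number of sample points outside them. Call an edge *long* if its length exceeds $t$.

A point whose cell holds more than $k_n$ sample points has all its $k_n$ nearest neighbors within distance $t$. So at most $n'+mk_n$ points send a long edge in the directed $k_n$-NNG. The number of long edges in an MST is one less than the number of components of the graph joining points at distance at most $t$. It is therefore at most $n'+m$. In all cases, the left side of (1) is at most $2(n'+mk_n)/n$, and this proves (1). Moreover, each vertex meets at most $n'+(m+1)k_n$ long edges.

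Since $\mu_X$ is nonatomic, we can choose $t$ with $\mathbb P(\rho(X_1,X_2)\le2t)\le\epsilon^2$. By the bounded differences inequality, outside an event of probability $2e^{-c(\epsilon)n}$, we have $n'\le2\epsilon n$ and at most $2\epsilon^2n^2$ ordered pairs lie within distance $2t$. A vertex with $u$ neighbors within distance $t$ produces $u(u-1)$ such pairs. Thus, for large $n$,
$$\mathbb P(\Delta>4\epsilon n)\le2e^{-c(\epsilon)n}.$$
Finally, (D) holds with $\gamma=2$, and $k\le2k_n$. Apply Theorem 3.1(b) conditionally on the graph. $\square$

### A.3. Proof of Proposition 3.1

We use the original units.

(a) Here $e=0$. The symmetric matrix $A$ has trace zero, a positive eigenvalue of multiplicity $m-1$, a negative eigenvalue of multiplicity $mk$, and a simple zero eigenvalue. So $T$ is a positive multiple of $\sqrt p\,(G_p/p-G_q/q)$, where $G_p,G_q$ are independent gamma variables with shapes $p=(m-1)/2$ and $q=mk/2\ge2p$. Gil-Pelaez inversion gives
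$$\mathbb P(T\le0)-\frac12=\frac1\pi\int_0^\infty\Big(1+\frac{s^2}p\Big)^{-p/2}\Big(1+\frac{ps^2}{q^2}\Big)^{-q/2}\frac{\sin\vartheta(s)}s\,ds,$$
where $\vartheta(s)=q\arctan(s\sqrt p/q)-p\arctan(s/\sqrt p)$.

Since $0\le x-\arctan x\le x^3/3$, we have $\sqrt p\,|\vartheta(s)|\le s^3/3$. So, for $p\ge4$, the integrand times $\sqrt p$ is dominated by $s^2(1+s^2/4)^{-2}$. Along any sequence with $p\to\infty$ and $p/q\to\theta\le1/2$,
$$\sqrt p\,\Big(\mathbb P(T\le0)-\frac12\Big)\to\frac{1-\theta^2}{3\pi}\int_0^\infty s^2e^{-(1+\theta)s^2/2}\,ds>0.$$
The claim follows by compactness, since $p\asymp n/k$.

(b) If $j$ is a leaf and $i\ne j$, the definition of $A$ gives
$$a_{ij}=\frac1{(n-1)(n-2)}\ \text{ for a leaf }i,\qquad a_{ij}=-\frac1{mn}+O(n^{-2})\ \text{ for a hub }i.$$
Condition on all hubs having response $1$, an event of probability $2^{-m}$. Then $\tilde K_{ij}=Y_iY_j+o_{\mathbb P}(1)$ uniformly. For fixed $i$, the entry $\tilde K_{ij}$ takes a common value $\tilde K_{i*}$ at all hubs $j\neq i$. Since the rows of $A$ sum to zero,
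$$\hat\xi_i=\sum_{j\text{ leaf},\,j\ne i}a_{ij}(\tilde K_{ij}-\tilde K_{i*}).$$
Thus $n\hat\xi_i=-Y_i+o_{\mathbb P}(1)$ uniformly over leaves, and $\hat\xi_i=1/m+o_{\mathbb P}(1)$ at hubs. Consequently
$$Z=\big(1/m+(\operatorname{tr}A^2)_+\big)^{-1/2}+o_{\mathbb P}(1).$$
So a mass of $2^{-m}-o(1)$ lies in a deterministic interval of vanishing length. This proves (b).

(c) For a leaf $i$ and a hub $j$, we have $a_{ij}=w_{ij}-1/m+O(1/n)$. These error terms and all remaining entries have a bounded sum of squares. Hence
$$T=\sum_{i\text{ leaf}}Y_i\,(Y_{H(i)}-\bar Y)+O_{\mathbb P}(1),$$
where $H(i)$ is the hub of $i$ and $\bar Y$ is the mean response of the hubs. Given the hubs, the sum is centered Gaussian with variance $(\Delta-1)\sum_{j\text{ hub}}(Y_j-\bar Y)^2$. $\square$

### A.4. Proof of Theorem 4.1

Use normalized units. We have $\delta\to0$ in both cases, and in case (i) also $r\to\infty$, by (5). Given $\theta>0$, choose a bounded symmetric degenerate kernel $h'$ of variance one, within $\theta$ of $h$ in $L^2$. In this proof, primes mark quantities built from $h'$, and $T,V,Z$ are built from $\hat K$.

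We first compare the two sets of statistics, by a permutation calculation similar to the Hájek representation in [9]. Let $\Theta$ be the double centering of $(\hat K_{ij}-h'_{ij})$, and put $s=\mathbb E\Theta_{12}^2$. Double centering is an orthogonal projection that annihilates $K-h$. By exchangeability, $\limsup s\le\theta^2$. Exchangeability and the zero row sums also give
$$\mathbb E\Theta_{12}\Theta_{13}=-\frac s{n-2},\qquad \mathbb E\Theta_{12}\Theta_{34}=\frac{2s}{(n-2)(n-3)}.$$
Since $A$ has zero row and column sums,
$$\mathbb E\Big(\sum_ja_{ij}\Theta_{ij}\Big)^2=\frac{n-1}{n-2}\,s|a_i|^2,\qquad \mathbb E\Big(\sum_{i\ne j}a_{ij}\Theta_{ij}\Big)^2=\frac{n-1}{n-3}\,s\,(1+\operatorname{tr}A^2).$$
Using $|V-V'|\le|R-R'|$ and the triangle inequality for $\sqrt Q$, we get
$$\limsup_n\Big(\|T-T'\|_2+\|V-V'\|_2+\|\sqrt Q-\sqrt{Q'}\|_2\Big)\le C\theta,\tag{7}$$
with $C$ absolute.

Next, $\omega_*(t):=\limsup_n\mathbb P(Q\le t^2)$ tends to $0$ as $t\downarrow0$. In case (ii) this follows from Lemma B.4(b). In case (i), (11) gives $\mathbb EQ'=1$ and
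$$\operatorname{Var}Q'\le C_\theta\|A^\top A\|_F^2\le C_\theta/r\to0.$$
As $\theta$ is arbitrary, (7) then shows that $Q\to1$ in probability.

Fix $\epsilon\in(0,1]$. By (6) for $h'$ and by (7),
$$\limsup_n\mathbb P(V'<\epsilon)\le\omega_*(2\epsilon)+C\theta^2/\epsilon^2.$$
Proposition A.1 bounds $\limsup_n d_{\rm Kol}(Z')$ by twice this quantity. On the event $\{V'\ge\epsilon,\ |V-V'|\le\epsilon/2\}$,
$$|Z-Z'|\le2\epsilon^{-1}|T-T'|+2\epsilon^{-2}|T'|\,|V-V'|.$$
Since $\|T'\|_2\le\sqrt2$, letting $n\to\infty$, then $\theta\to0$, then $\epsilon\to0$ completes the proof. $\square$

### A.5. Proof of Theorem 4.2

In the original units, put $L=\sum_je_jg(Y_j)$ and $h_{j\cdot}=\sum_{l\ne j}h_{jl}$. The definition of $T$ gives
$$\sqrt nN_n=L+T+\frac1{n-2}\sum_je_jh_{j\cdot}.\tag{8}$$
The last term has variance $\sigma^2|e|^2/(n-2)=O(\Delta/k)=o(n/k)$. Let
$$v_n=\Lambda+\operatorname{tr}A^2\asymp n/k,\qquad \sigma_1^2=\mathbb Eg(Y)^2,\qquad \Sigma_n^2=\sigma_1^2|e|^2+\sigma^2v_n.$$

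*The normalization.* By Lemma B.1, the first coefficient in $n\tilde S_n^2$ equals $v_n+O(\Delta/k)$. The law of large numbers for U-statistics gives $\tilde a-2\tilde b+\tilde c\to\sigma^2$ and $\tilde b-\tilde c\to\sigma_1^2$. So $n\tilde S_n^2/\Sigma_n^2\to1$ in probability when $\sigma_1>0$.

If $\sigma_1=0$, we may replace $K$ by $h$ in $\tilde b-\tilde c$. The sums defining $\tilde b$ and $\tilde c$ are then linear combinations of $\sum_ih_{i\cdot}^2$, $\sum_{i\ne j}h_{ij}^2$ and $(\sum_ih_{i\cdot})^2$, each of mean $O(n^2)$. Thus $|e|^2(\tilde b-\tilde c)=O_{\mathbb P}(\Delta/k)$, and the same conclusion holds.

*Asymptotic independence.* Pass to normalized units. Let $L'=\sum_jx_jg(Y_j)$ with $|x|=O(1)$, and put $\varphi(u)=\mathbb E e^{\mathrm i(L'+uT)}$. Suppose first that $g$ and $h$ are bounded. By (3), Taylor's formula and Lemma B.2,
$$\varphi'(u)=-\mathbb E\big[(\Gamma(L')+u\Gamma(T))\,e^{\mathrm i(L'+uT)}\big]+O(\alpha),$$
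uniformly for bounded $u$.

Lemma B.3 and $\operatorname{Var}Q\le C/r$ show that $\Gamma(T)-1-\operatorname{tr}A^2\to0$ in $L^2$. The proof of Lemma B.2(b) applies to $L'$, with $s_i=|x_i|$ and $u_{ij}=0$. It places $\Gamma(L')$ within $O(\alpha)$ in $L^2$ of $\sum_j(A^\top x)_j\langle g,\phi_j\rangle$, whose norm is $O(r^{-1/2})$. Solving the differential equation gives
$$\varphi(u)=\varphi(0)\,e^{-(1+\operatorname{tr}A^2)u^2/2}+o(1),$$
uniformly for bounded $u$. Approximation of $g$ and $h$ in $L^2$ removes the boundedness assumption.

*Conclusion.* Return to the original units. We have shown that $N_n/\tilde S_n$ has the same subsequential weak limits as $(L+\sigma\sqrt{v_n}\,G)/\Sigma_n$, where $G$ is an independent standard normal. If $g(Y)$ is Gaussian, this variable is exactly standard normal.

Otherwise $\Sigma_n^2\asymp|e|^2+n/k$, and the stated condition gives normality by Lindeberg's theorem. If the condition fails, then $e_{j_n}/\Sigma_n\to b\ne0$ along a subsequence, for suitable indices $j_n$. The rest of the sum is tight and independent of $Y_{j_n}$. A normal limit would then have the law of $bg(Y)$ as a convolution factor, which contradicts Cramér's decomposition theorem. $\square$

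### A.6. Proof of Proposition 1.1

Write $X_i=U_iv_{J_i}$, and let $i^*$ minimize $U_i$. Points on different rays are at distance $(U_i^2+U_j^2)^{1/2}$. So any point other than $i^*$ has as nearest neighbor either an adjacent point on its own ray or $i^*$. Hence all vertices except $i^*$ have in-degree at most $3$. Also, every other point that is alone on its ray points to $i^*$.

The number of points alone on their rays has mean at least $cn^{2/3}$, as one sees by summing over rays $j\ge n^{2/3}$. Its variance is $O(n)$ by the Efron–Stein inequality. Thus $e_{i^*}\ge c'n^{2/3}$ with probability tending to one.

Given the graph, all terms in (8) other than $e_{i^*}g(Y_{i^*})$ have variance $O(n)$ in total. Therefore $\sqrt nN_n/e_{i^*}=g(Y_{i^*})+o_{\mathbb P}(1)$. Finally, $g(y)=\frac16-\frac12(1-y)^2$, which is positive with probability $1/\sqrt3$. $\square$

### A.7. Proof of Proposition 5.1

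Use the original units, and put $\Psi_i=K(\cdot,Y_i)$. The terms that do not involve the graph obey the law of large numbers. So it suffices to show that, in probability,
$$\frac1n\sum_{i,j}w_{ij}\langle\Psi_i,\Psi_j\rangle\to\mathbb E\|m(X)\|^2,\qquad \frac1n\sum_{i,j}a_{ij}\langle\Psi_i,\Psi_j\rangle\to\mathbb E\|m(X)-\mathbb Em(X)\|^2.\tag{9}$$

Consider case (ii), and condition on the $X_i$'s and the graph. By the Efron–Stein inequality and Lemma B.1, both conditional variances are at most $Cn^{-2}\sum_j(1+c_j)^2=o_{\mathbb P}(1)$. The conditional means are obtained by replacing $\Psi_i$ with $m(X_i)$. Continuity and (1) give
$$\frac1n\sum_{i,j}w_{ij}\|m(X_i)-m(X_j)\|\to0,$$
and the first limit follows.

In the second sum we may replace $m(X_i)$ by $\bar m_i=m(X_i)-\mathbb Em(X)$. We have $b_{ij}=x_i+y_j$ with $\sum_i(|x_i|+|y_i|)\le C$. So the contribution of $(b_{ij})$ is $O(\|n^{-1}\sum_i\bar m_i\|+n^{-1})$, and the second limit follows.

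In case (i), approximate $\Psi_i$ in $L^2$ by $m'(X_i)+\Psi_i'-\mathbb E[\Psi_i'\mid X_i]$, where $m'$ is bounded and continuous and $\Psi_i'$ is a truncation of $\Psi_i$. The preceding argument applies to these vectors. Since $\|W\|_{\rm op}+\|A\|_{\rm op}=O_{\mathbb P}(1)$, the approximation passes to (9).

Finally, $|\tilde K_{ij}|\le Cz_iz_j$, where $z_i=\|\Psi_i\|+n^{-1}\sum_l\|\Psi_l\|$. Lemma B.1 gives
$$V^2\le C\max_iz_i^2\sum_j(1+c_j)z_j^2+Cn\Big(\frac1n\sum_iz_i^2\Big)^2=o_{\mathbb P}(n^2)$$
in both cases. If $\eta_K>0$, then $T/n$ has a positive limit. Since $T>0$ implies $V>0$, we get $Z\to\infty$. $\square$

## Appendix B. Some technical lemmas

**Lemma B.1 (The weights).** *For every graph, in the original units and with absolute constants,*
$$\sum_j|a_{ij}|\le C,\qquad \sum_i|a_{ij}|\le C(1+c_j),\qquad |a_i|\le\frac C{\sqrt k},\qquad \|A^2\|_F\le C\sqrt{n/k},$$
$$\|A\|_{\rm op}^2\le C\max_jc_j\le\frac{C\Delta}k,\qquad |\operatorname{tr}A^2-\operatorname{tr}W^2|\le C,\qquad |e|^2\le\frac{n\Delta}k,$$
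$$\sum_id_i^{-1}-\frac\Delta k-\frac43\le\Lambda\le\sum_id_i^{-1}\le\frac nk .$$
*Under (D), $\Lambda\ge(n/\gamma-3\Delta)/k$.*

*Proof.* We have $|b_{ij}|\le C(1+c_j)/n$ and $\sum_jc_j=n$. Each row of $W$ has norm at most $k^{-1/2}$, so $|c|\le n/\sqrt k$. These facts give the first three bounds. The $i$th row of $A^2$ is $\sum_ja_{ij}a_j$, which has norm at most $C/\sqrt k$; this gives the fourth. Schur's test bounds $\|A\|_{\rm op}$. The trace bound follows from $\sum_{i,j}w_{ji}|b_{ij}|\le C$ and $\sum_{i,j}|b_{ij}b_{ji}|\le C$.

Since $A$ is orthogonal to $(b_{ij})$,
$$\Lambda=\langle A,W\rangle=\sum_id_i^{-1}-\frac n{n-1}-\frac{n-1}{n(n-2)}|e|^2.$$
Now use $|e|^2=|c|^2-n\le n(\Delta/k-1)$ and $\Delta/k-1\le n-2$. Under (D), Jensen's inequality gives $\sum_id_i^{-1}\ge n/(\gamma k)$. $\square$

The remaining lemmas are in normalized units. A *form* is a sum $U=\sum_{j<l}u_{jl}h_{jl}$ with deterministic coefficients in a Euclidean space. Set $u_{lj}=u_{jl}$, $u_{jj}=0$ and $s_i^2=\sum_l|u_{il}|^2$. By orthogonality, $\sum_is_i^2=2\|U\|_2^2$. Both $T$ and $R$ are forms.

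**Lemma B.2 (Forms).** *Let $\nu\in\{4,5\}$ and $\kappa_\nu<\infty$. With $C$ depending only on $\kappa_\nu$, every form satisfies:*

*(a) $\|U\|_\nu\le C\|U\|_2$, $\ \|\partial_iU\|_\nu\le Cs_i$, $\ \|D_i\|_\nu\le C|a_i|$ and $\|\Gamma(U)\|_2\le C\|U\|_2$;*

*(b) $\|\Gamma^*(U)\|_2+\|\Gamma(U)-\mathcal M(U)\|_2\le C\alpha\|U\|_2$, where $\mathcal M(U)=\sum_{i,j,l}a_{ij}u_{il}q_{jl}$.*

*Proof.* Given $(Y_i,Y_i')$, the difference $\partial_iU$ is a sum of independent centered terms, and likewise $D_i$. So Proposition C.2 bounds their norms. For $U$, apply that proposition twice, first in $l$ and then in $j$. The bound on $\Gamma(U)$ follows from
$$\sum_i\|D_i\|_4\|\partial_iU\|_4\le C\sum_i|a_i|s_i\le C\|U\|_2.$$

For (b), the operators $P_i=I-\mathbb E_i$ are commuting orthogonal projections. For square-integrable $B_i$ we have $\langle P_iB_i,P_jB_j\rangle=\langle P_iP_jB_i,P_iP_jB_j\rangle$. Hence
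$$\Big\|\sum_iP_iB_i\Big\|_2^2\le\sum_i\|B_i\|_2^2+\sum_{i\ne j}\|P_jB_i\|_2^2.\tag{10}$$
Take $B_i=\frac12D_i\partial_iU$ or $B_i=\frac12|D_i|\partial_iU$. In the first case $\sum_i\mathbb E_iB_i=\mathcal M(U)$. In the second, $\mathbb E_iB_i=0$ by antisymmetry. In both, $\|B_i\|_2\le C|a_i|s_i$.

Deleting the terms involving $Y_j$ from $D_i$ and $\partial_iU$ produces a variable annihilated by $P_j$. So Hölder's inequality gives
$$\|P_jB_i\|_2\le C\big(|a_{ij}|s_i+|a_i||u_{ij}|\big).$$
The right side of (10) is therefore at most $C\sum_i|a_i|^2s_i^2\le C\alpha^2\|U\|_2^2$. $\square$

**Lemma B.3 (The studentizer).** *If $\kappa_4<\infty$, then $\|T\|_2+\|R\|_2\le C$ and*
$$\|V^2-Q-\tau\|_2+\|\Gamma(T)-Q-\operatorname{tr}A^2\|_2+\|\Gamma(R)\|_2\le C\delta,$$
*where $C$ depends only on $\kappa_4$.*

*Proof.* We have $\mathbb Eq_{jj}=1$ and $\mathbb Eq_{jl}^2\le\kappa_4$. The variables $q_{jj}-1$ and $q_{jl}$, $j<l$, are centered and mutually orthogonal. So, for deterministic coefficients,
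$$\Big\|\sum_{j,l}x_{jl}q_{jl}-\sum_jx_{jj}\Big\|_2^2\le2\kappa_4\sum_{j,l}x_{jl}^2,\qquad \Big\|\sum_jx_jq_{jl}\Big\|_2^2\le\kappa_4\sum_jx_j^2.\tag{11}$$

*Removing the estimation error.* Put
$$H=\frac{(h_{ij})_{i\ne j}}{\sqrt{n(n-1)}},\qquad R_0=(\xi,\sqrt\tau H),\qquad R_1=R-R_0.$$
We have $\|\tilde K_{ij}-h_{ij}\|_2\le Cn^{-1/2}$. Since the rows of $A$ sum to zero,
$$\hat\xi_i-\xi_i=-\frac1{n-2}\sum_ja_{ij}h_{j\cdot},$$
which has variance $|a_i|^2/(n-2)$. So $R_1$ is a form with $\|R_1\|_2\le Cn^{-1/2}$, while $\|R_0\|_2$ and $\|T\|_2$ are at most $\sqrt2$. Lemma B.2(a) now gives
$$\|\Gamma(R_1)\|_2+\big\|V^2-|R_0|^2\big\|_2\le Cn^{-1/2}.$$

*The norm of $R_0$.* The U-statistic $|H|^2$ has mean $1$ and variance at most $C/n$. Also $|\xi|^2-Q=\sum_iP_i\xi_i^2$. Apply (10), using $\|\xi_i^2\|_2\le C|a_i|^2$ and $\|P_j\xi_i^2\|_2\le C|a_{ij}||a_i|$. This gives $\big\||\xi|^2-Q\big\|_2\le C\alpha$, which proves the bound on $V^2$.

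*The main terms.* Direct substitution gives
$$\mathcal M(T)=Q+\sum_{j,l}(A^2)_{lj}\,q_{jl},\qquad \mathcal M(\xi)_l=\mathbb E_l\xi_l^2+\sum_j(A^2)_{lj}\,q_{jl},$$
$$\mathcal M(H)_{il}=\frac{\sum_ja_{ij}q_{jl}+\sum_ja_{lj}q_{ji}}{\sqrt{n(n-1)}}.$$
By (11) and $\sum_l|a_l|^4\le\alpha^2$,
$$\|\mathcal M(T)-Q-\operatorname{tr}A^2\|_2\le C\|A^2\|_F,\qquad \|\mathcal M(\xi)\|_2\le C(\alpha+\|A^2\|_F),\qquad \|\mathcal M(H)\|_2\le Cn^{-1/2}.$$
Lemma B.2(b) and (2) finish the proof. $\square$

**Lemma B.4 (Small values of $Q$).**

*(a) If $\kappa_4<\infty$, there are $\epsilon_0\in(0,1]$ and $C,c>0$, depending only on $\kappa_4$, such that $\mathbb P(Q\le\epsilon_0^2)\le Ce^{-cr}$.*

*(b) Let $\omega(t)=\mathbb E\min\{1,t/\|\phi_1-\phi_2\|\}$. With $C$ absolute, $\mathbb P(Q\le t^2)\le2\,(C\omega(t))^{\lfloor r\rfloor/4}$ for all $t>0$.*

*Proof.* (a) Let $\chi_j=\phi_j-h(Y_j',\cdot)$, and write $\|A\chi\|^2=\sum_i\|\sum_ja_{ij}\chi_j\|^2$. Then
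$$\mathbb P(Q\le\epsilon_0^2)^2\le\mathbb P(\|A\chi\|\le2\epsilon_0).$$
We have $\mathbb E\|\chi_j\|^2=2$ and $\mathbb E\|\chi_j\|^4\le16\kappa_4$. The Paley–Zygmund and Markov inequalities give $p,b>0$, depending only on $\kappa_4$, with $\mathbb P(1\le\|\chi_j\|\le b)\ge p$. Let $J$ be the set of indices for which this event occurs.

The squared column norms of $A$ sum to $1$, and each is at most $1/r$. By Hoeffding's inequality, those indexed by $J$ sum to at least $p/2$, except with probability $e^{-p^2r/2}$.

Multiplying each $\chi_j$, $j\in J$, by an independent random sign preserves the law of $\chi$. Condition on $\chi$, on the event just described. As a function of the signs, $\|A\chi\|$ is convex and $b/\sqrt r$-Lipschitz, with mean square at least $p/2$. By Proposition C.3 its median is at least $\sqrt{p/2}-8b/\sqrt r$. This exceeds $\sqrt p/2$ once $r\ge r_0(\kappa_4)$. A second use of that proposition proves the claim with $\epsilon_0=\sqrt p/10$. For $r<r_0$, enlarge $C$.

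(b) The $\phi_j$ lie almost surely in a separable subspace of $L^2(\mu_Y)$. Let $(v_p)$ be an orthonormal basis of it, and let $G=(G_p)$ be independent standard normals, independent of the sample. Put $\zeta_j=\sum_pG_p\langle\phi_j,v_p\rangle$.

Given $G$, the $\zeta_j$ are i.i.d. Given the sample, $\mathbb E|A\zeta|^2=Q$ and $\zeta_1-\zeta_2\sim N(0,\|\phi_1-\phi_2\|^2)$. In particular, $\mathbb P(|\zeta_1-\zeta_2|\le4t)\le4\omega(t)$.

Call $G$ *good* if $\mathbb P(|\zeta_1-\zeta_2|\le4t\mid G)\le16\omega(t)$. This has probability at least $3/4$, and it implies
$$\sup_x\mathbb P(|\zeta_1-x|\le2t\mid G)\le4\sqrt{\omega(t)}.$$
Given a sample with $Q\le t^2$, Markov's inequality shows that $|A\zeta|\le2t$ with probability at least $3/4$. Hence, by Proposition C.4,
$$\tfrac12\,\mathbb P(Q\le t^2)\le\mathbb P\big(G\text{ good},\ |A\zeta|\le2t\big)\le\big(C\sqrt{\omega(t)}\big)^{\lfloor r\rfloor/2}.\qquad\square$$

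## Appendix C. Auxiliary results

**Proposition C.1 (Stein's equation; [5, Lemma 2.3]).** *The bounded solution of $f'(x)-xf(x)=\mathbf 1\{x\le z\}-\Phi(z)$ satisfies $|f|\le1$, $|f'|\le1$ and $|xf(x)|\le1$. The function $xf(x)$ is nondecreasing. At $x=z$, $f'$ is defined by the equation.*

**Proposition C.2 (Burkholder's inequality, combined with Minkowski's).** *For Hilbert-space-valued martingale differences $M_j$ and $\nu\ge2$, we have $\|\sum_jM_j\|_\nu^2\le C_\nu\sum_j\|M_j\|_\nu^2$.*

**Proposition C.3 (Talagrand [20]).** *Let $f$ be convex and $L$-Lipschitz on $\mathbb R^N$, and let $\varepsilon$ be uniform on $\{-1,1\}^N$. Then, for all $u>0$,*
$$\mathbb P\big(|f(\varepsilon)-\operatorname{med}f(\varepsilon)|>u\big)\le4e^{-u^2/(16L^2)}.$$

**Proposition C.4 (Rudelson and Vershynin [16, Theorem 1.5], with $\varepsilon=1/2$).** *Let $\zeta_1,\dots,\zeta_n$ be independent real random variables with $\sup_x\mathbb P(|\zeta_j-x|\le t)\le p$ for all $j$. For every nonzero matrix $A$ with $n$ columns,*
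$$\mathbb P\big(|A\zeta|\le t\|A\|_F\big)\le(Cp)^{\frac12\lfloor\|A\|_F^2/\|A\|_{\rm op}^2\rfloor},$$
*where $C$ is an absolute constant.*
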